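\documentclass[a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\II}{\mathcal{I}}
\DeclareMathOperator{\Aff}{Aff}
\DeclareMathOperator{\Aut}{Aut}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\theoremstyle{plain}
\newtheorem{definition}{Definition}[section]
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{example}[definition]{Example}
\newtheorem{remark}[definition]{Remark}

\title{The Depth of Scattering Networks on Noncommutative Finite Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

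\begin{document}
\maketitle

\begin{abstract}
The scattering transform of Arias, Barbieri and Hern\'andez preserves the energy of signals on a finite group $G$. When its features are translation invariant, however, the published estimates need about $|G|$ layers to recover half of that energy. In this work we show that, for wavelets that separate the irreducible representations, the propagated energy decays at the rate $1-c/b(G)$, where $b(G)\le\sqrt{|G|}$ is the largest degree of an irreducible representation and $c>0$ is absolute. This holds on every finite group, and affine groups show that only the constant can be improved. For groups generated by a small conjugacy class of involutions we obtain a much faster decay from an uncertainty principle for nonnegative functions. On the symmetric group $S_n$, the sufficient depth drops from $n!$ to $O(n^3\log n)$, and it remains polynomial with only two wavelets. For all nonabelian finite simple groups we determine the optimal depth up to a bounded power.
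\\
\noindent\textbf{Keywords:} scattering, energy decay, finite groups, characters, Cayley graphs.
\end{abstract}

\tableofcontents

\section{Introduction}

A feature extractor with infinitely many layers has to be truncated before it can be used. Knowing that it preserves energy is therefore only a first step: one also needs to know at which depth the energy is collected.

The \textit{scattering transform} of Mallat \cite{Mallat} alternates wavelet convolutions with the modulus, and extracts features at each layer with a low pass filter $\phi$. Arias, Barbieri and Hern\'andez \cite{ABH} constructed such a transform on an arbitrary finite group $G$. Its filters are class functions, with Fourier multipliers $\gamma_0$ for $\phi$ and $\gamma_1,\dots,\gamma_J$ for the wavelets. Let $E_m(f)$ be the energy of the signal $f$ that is still being propagated at depth $m$. Their energy preservation theorem \cite[Proposition 4.4, Theorem 4.6]{ABH} rests on the estimate
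\begin{equation}\label{eq:ABH}
E_m(f)\le(1-\beta)^m\|f\|^2,\qquad \beta=\min_{\pi\in\widehat G}|\gamma_0(\pi)|^2 .
\end{equation}
If $\beta>0$, convolution with $\phi$ is invertible and the features cannot be invariant. Invariant features are obtained with $\phi\equiv1$, and in this case the relaxed condition of \cite[Theorem 5.2]{ABH} gives the rate $1-1/|G|$. Both estimates take only the low pass filter into account. Here we quantify the contribution of the wavelets.

\subsection{Results}

Section \ref{sec:setting} recalls the construction and introduces the \emph{resolution constant} $\eta\in[\beta,1]$. It is the smallest fraction of the energy of an irreducible representation that is either extracted by $\phi$ or sent to wavelets reserved for that representation. The basic example has $\phi\equiv1$ and one wavelet for each nontrivial representation, so that $\beta=0$ and $\eta=1$.

Section \ref{sec:gauges} develops our tools. The main analytic one is Theorem \ref{th:uncertainty}. If $\Delta$ is the normalized Laplacian of the Cayley graph given by a conjugation invariant set of $D$ involutions, then
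\[
\|\Delta f-\lambda f\|^2\ge\frac{\langle\Delta f,f\rangle}{3D^{3/2}}\,,\qquad\forall\ f\ge0,\ \lambda\in\RR .
\]

In Section \ref{sec:energy} we prove our main result, Theorem \ref{th:main}. There is an absolute constant $c>0$ such that, on every finite group,
\begin{equation}\label{eq:intro1}
E_m(f)\le4\Big(1-\beta-c\,\frac{\eta-\beta}{b(G)}\Big)^m\|f\|^2,\qquad\forall\ f\in L^2(G),
\end{equation}
where $b(G)$ is the largest degree of an irreducible representation. The rate is never worse than that of \eqref{eq:ABH}, it is strictly better whenever $\eta>\beta$, and the order of the group does not appear. The proof relies on the classification of finite simple groups, and we do not compute $c$. If $G$ is generated by a conjugation invariant set of $D$ involutions, we prove by elementary means (Theorem \ref{th:involutions}) that
\begin{equation}\label{eq:intro2}
E_m(f)\le3D\Big(1-\beta-\frac{\eta-\beta}{9D^{3/2}}\Big)^m\|f\|^2,\qquad\forall\ f\in L^2(G).
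\end{equation}
For invariant scattering on $S_n$, this replaces the rate $1-1/n!$ by $1-1/(4n^3)$. In Section \ref{sec:relax} we show that a depth polynomial in $D$ also suffices for overlapping wavelets, even when there are only two of them.

Section \ref{sec:examples} discusses optimality. On the groups $\Aff(\FF_q)$, the rate in \eqref{eq:intro1} is sharp up to the value of $c$, for all $\beta$ and $\eta$. On a nonabelian simple group, with $D$ the size of a smallest automorphism orbit of involutions, every invariant network needs a depth at least a fixed power of $D$ (Theorem \ref{th:simple}). We do not determine the best exponent in \eqref{eq:intro2}.

\subsection{Related work}

On $\RR^d$, energy preservation was first proved in \cite{Mallat}, and decay rates were studied in \cite{Waldspurger,CzajaLi,FuhrGetter}, among other works. Getter \cite{Getter26} recently showed that energy is preserved, on any locally compact abelian group, as soon as $\widehat\phi(0)\ne0$. On graphs with $N$ vertices, Zou and Lerman \cite{ZouLerman} obtained the rate $1-2/N$.

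Apart from \cite{ABH}, the closest work is \cite{Getter25}. For wavelets with zero mean, it gives the rate $1-1/S$ on compact abelian groups when each wavelet has at most $S$ frequencies, and the rate $1-1/|G|$ on nonabelian finite groups. The abelian argument, adapted to our basic example, gives $1-1/b(G)^2$. On $\Aff(\FF_q)$ this still corresponds to a depth of order $|G|$, and on $S_n$ to a superexponential depth. All these estimates on finite domains bound the energy extracted by a single layer. We also account for the progress made by layers that extract very little.

Several ideas are borrowed. Following a monotone spectral quantity through the layers goes back to \cite{Mallat,Waldspurger}, and the monotonicity of translation differences is central in \cite{Getter26}. An uncertainty principle for nonnegative functions on $\RR^3$, of the same kind as Theorem \ref{th:uncertainty}, is proved by Ferraresso and Marletta \cite{FM}. Our proof uses a discrete identity of Picone type, and was suggested by the integrations by parts used for the Fisher information in \cite{GST}. The Galois argument in Lemma \ref{lem:costs} is the one in Burnside's theorem on zeros of characters \cite[Chapter 3]{IsaacsC}.

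\section{$G$-wavelets and scattering networks}\label{sec:setting}

We follow the notation of \cite{ABH}, and refer to \cite{IsaacsC} for character theory. The letters $c,C$ denote positive absolute constants, which may change from line to line.

Let $\chi^1=1,\chi^2,\dots,\chi^k$ be the irreducible characters of a nontrivial finite group $G$, with degrees $d_r$, and let $b(G)=\max_rd_r$. Inner products and convolutions are taken with respect to the uniform probability on $G$. The operators $P_rf=d_r\chi^r*f$ are mutually orthogonal projections on $L^2(G)$ whose sum is the identity, and $P_1f$ is the mean of $f$. We write $P_I=\sum_{r\in I}P_r$.

A \emph{kernel} is a family $\gamma=\{\gamma_j:\{1,\dots,k\}\to\CC\}_{0\le j\le J}$, which we always assume to satisfy
\begin{equation}\label{eq:calderon}
\sum_{j=0}^J|\gamma_j(r)|^2=1,\qquad r=1,\dots,k .
\end{equation}
Its $G$-wavelets are $\psi_j=\sum_rd_r\gamma_j(r)\chi^r$, so that $\psi_j*f=\sum_r\gamma_j(r)P_rf$, and its low pass filter is $\phi=\psi_0$. For a path $p=(j_1,\dots,j_m)\in\Lambda_J^m=\{1,\dots,J\}^m$, let
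\[
U[j]f=|\psi_j*f|,\qquad U[p]=U[j_m]\cdots U[j_1],\qquad S[p]f=\phi*U[p]f,
\]
where the empty path gives $U[\emptyset]f=f$. The $G$-scattering transform is $Sf=\{S[p]f\}_p$, and $\|Sf\|^2=\sum_p\|S[p]f\|^2$. By \eqref{eq:calderon}, the propagated energy satisfies
\begin{equation}\label{eq:split}
E_m(f):=\sum_{p\in\Lambda_J^m}\|U[p]f\|^2=\|f\|^2-\sum_{i<m}\sum_{p\in\Lambda_J^i}\|S[p]f\|^2 .
\end{equation}
We call the kernel \emph{invariant} if $\gamma_0(r)=0$ for all $r\neq1$. Each $S[p]f$ is then a constant, unchanged by left and right translations of $f$.

\begin{definition}
Let $\II$ be a partition of $\{2,\dots,k\}$. An index $j\ge1$ is \textbf{attached} to a block $I\in\II$ if $\gamma_j$ is a nonzero multiple of the indicator $1_I$. We define
\[
\beta=\min_{1\le r\le k}|\gamma_0(r)|^2,\qquad
\eta(\II)=\min_{1\le r\le k}\Big(|\gamma_0(r)|^2+\sum_{j\ \mathrm{attached}}|\gamma_j(r)|^2\Big).
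\]
The \textbf{resolution constant} $\eta$ is the value of $\eta(\II)$ for the partition into singletons.
\end{definition}

\begin{example}\label{ex:PW}
Take $\gamma_0=1_{\{1\}}$, that is $\phi\equiv1$, and one wavelet with multiplier $1_I$ for each $I\in\II$. This kernel is invariant, with $\beta=0$ and $\eta(\II)=1$. When the blocks are singletons we call it the Peter--Weyl kernel.
\end{example}

\begin{remark}\label{rem:beta}
Fix $\II$, and suppose that $E_m(f)\le K(1-\kappa\,\eta(\II))^m\|f\|^2$ holds for all kernels. Then, for all kernels,
\[
E_m(f)\le K\big(1-\beta-\kappa(\eta(\II)-\beta)\big)^m\|f\|^2 .
\]
Indeed, if $\beta=1$ all wavelets vanish. Otherwise, consider the kernel given by $\gamma_j'=\gamma_j/\sqrt{1-\beta}$ for $j\ge1$ and $\gamma_0'=\big((|\gamma_0|^2-\beta)/(1-\beta)\big)^{1/2}$. It satisfies $\eta'(\II)=(\eta(\II)-\beta)/(1-\beta)$ and $E_m=(1-\beta)^mE_m'$.
\end{remark}

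\section{Monotone quantities for the $G$-scattering transform}\label{sec:gauges}

\subsection{Gauges}

\begin{definition}
A \textbf{gauge} is a functional $\Phi(f)=F(\|P_1f\|^2,\dots,\|P_kf\|^2)$ such that $\Phi(|f|)\le\Phi(f)$ for all $f\in L^2(G)$, where $F:[0,\infty)^k\to[0,\infty)$ is superadditive and homogeneous of degree one. Its \textbf{size} is $\sup_{\|f\|=1}\Phi(f)$, and its \textbf{drop} with respect to $\II$ is
\[
\partial\Phi(f)=\Phi(f)-\sum_{I\in\II}\Phi(|P_If|).
\]
\end{definition}

Such an $F$ is nondecreasing in each variable, and $\partial\Phi\ge0$. Positive linear combinations of gauges are gauges. The energy $\|f\|^2$ is a gauge, with drop $\|P_1f\|^2$.

\begin{lemma}\label{lem:step}
For every gauge $\Phi$ and every $f\in L^2(G)$,
\[
\sum_{j=1}^J\Phi(U[j]f)\le\Phi(f)-\eta(\II)\,\partial\Phi(f).
\]
\end{lemma}
\begin{proof}
Write $\eta$ for $\eta(\II)$. Let $w_I$ be the sum of the values of $|\gamma_j|^2$ on $I$ over the indices attached to $I$, and let $v_r$ be the sum of $|\gamma_j(r)|^2$ over the unattached $j\ge1$. By \eqref{eq:calderon}, $v_r\le1-\eta$ for all $r$, and $v_r+w_I\le1$ for $r\in I$. Hence $v_r+(w_I-\eta)_+\le1-\eta$ for $r\in I$. The sum to be estimated is at most
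\[
\eta\sum_I\Phi(|P_If|)+\sum_I(w_I-\eta)_+\Phi(P_If)+\sum_{j\ge1\ \mathrm{unattached}}\Phi(\psi_j*f).
\]
By the properties of $F$, the last two sums add up to at most $(1-\eta)\Phi(f)$.
\end{proof}

\begin{lemma}\label{lem:iterate}
Let $\Phi$ be a gauge of size at most $R$ such that $\sum_{j=1}^J\Phi(U[j]f)\le\Phi(f)-\|f\|^2$ for all $f\ge0$. Then, for all $f\in L^2(G)$ and $m\ge1$,
\[
E_m(f)\le4\Big(1-\frac1{2R}\Big)^m\|f\|^2 .
\]
\end{lemma}
\begin{proof}
The hypothesis forces $R\ge1$. The gauge $\Psi=\Phi+R\|\cdot\|^2$ lies between $R\|\cdot\|^2$ and $2R\|\cdot\|^2$, so $\sum_j\Psi(U[j]f)\le(1-\frac1{2R})\Psi(f)$ for $f\ge0$. Propagated signals are nonnegative from the first layer on. Therefore $E_m(f)\le2(1-\frac1{2R})^{m-1}E_1(f)$, which implies the claim.
\end{proof}

We now construct two families of gauges. For a nonempty conjugation invariant set $Y\subset G$, let
\[
A_Yf(x)=\frac1{|Y|}\sum_{y\in Y}f(yx).
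\]
By Schur's lemma, $A_Y$ acts on the range of $P_r$ as the scalar $a_r=\frac1{|Y|}\sum_{y\in Y}\chi^r(y)/d_r$. By the triangle inequality,
\begin{equation}\label{eq:modulus}
|\langle A_Yf,f\rangle|\le\langle A_Y|f|,|f|\rangle .
\end{equation}
If $N$ is a normal subgroup, $A_N$ is the sum of those $P_r$ for which $N\subset\ker\chi^r$.

\begin{lemma}\label{lem:families}
\begin{itemize}
\item[a)] Let $\mu:G\to[0,\infty)$ have total mass $|\mu|=\sum_y\mu(y)$, and let $[y]$ be the conjugacy class of $y$. Then
\[
\Phi_\mu(f)=\sum_{y\in G}\mu(y)\big(\|f\|^2-\re\langle A_{[y]}f,f\rangle\big)
\]
is a gauge of size at most $2|\mu|$. For the partition into singletons,
\[
\partial\Phi_\mu(f)\ge\sum_r\Gamma_\mu(\chi^r)\|P_rf\|^2,\qquad
\Gamma_\mu(\chi):=\sum_{y\in G}\mu(y)\frac{|\chi(y)|-\re\chi(y)}{\chi(1)}\ge0 .
\]
\item[b)] If $Y=Y^{-1}$, then $\Phi_Y(f)=\|f\|^2-\langle A_Yf,f\rangle^2/\|f\|^2$, with $\Phi_Y(0)=0$, is a gauge of size at most $1$. If $a_r$ is constant on each block of $\II$, then
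\[
\partial\Phi_Y(f)\ge V_Y(f):=\min_{a\in\RR}\|A_Yf-af\|^2 .
\]
\end{itemize}
\end{lemma}
\begin{proof}
By \eqref{eq:modulus}, neither functional increases under the modulus. In a), $F$ is linear with coefficients in $[0,2|\mu|]$, and \eqref{eq:modulus} gives $\Phi_\mu(P_rf)-\Phi_\mu(|P_rf|)\ge\Gamma_\mu(\chi^r)\|P_rf\|^2$. We sum over $r$.

In b), $a_r\in[-1,1]$, and $F(t)=\sum t_r-(\sum a_rt_r)^2/\sum t_r$ is superadditive by the Cauchy--Schwarz inequality. Since $a_1=1$, we have $\sum_I\Phi_Y(P_If)=\|f\|^2-\|A_Yf\|^2$. Thus $\partial\Phi_Y(f)\ge\|A_Yf\|^2-\langle A_Yf,f\rangle^2/\|f\|^2=V_Y(f)$.
\end{proof}

\subsection{An uncertainty principle for nonnegative functions}

Let $\Sigma\subset G$ be a conjugation invariant set of $D\ge1$ involutions, and let $\Delta=\mathrm{Id}-A_\Sigma$. Denote by $\lambda_r\in[0,2]$ the eigenvalue of $\Delta$ on the range of $P_r$. The number $D\lambda_r$ is an eigenvalue of an integer matrix, and it is rational because characters take integer values on involutions. Hence it is an integer. The null space of $\Delta$ consists of the functions invariant under the normal subgroup $\langle\Sigma\rangle$, so
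\begin{equation}\label{eq:gap}
\|f-A_{\langle\Sigma\rangle}f\|^2\le D\langle\Delta f,f\rangle .
\end{equation}

\begin{theorem}({\bf Uncertainty principle})\label{th:uncertainty}
For every nonnegative $f\in L^2(G)$,
\[
V_\Sigma(f)\ge\frac{\langle\Delta f,f\rangle}{3D^{3/2}}\ge\frac{\|f-A_{\langle\Sigma\rangle}f\|^2}{3D^{5/2}} .
\]
\end{theorem}
\begin{proof}
The second inequality is \eqref{eq:gap}. For the first one, by continuity and homogeneity we may assume that $f>0$, $\|f\|=1$ and $\ell:=\langle\Delta f,f\rangle>0$. Let $e=\Delta f-\ell f$, so that $V_\Sigma(f)=\|e\|^2$. The symbol $\EE$ will denote the average over independent uniform $x\in G$ and $s,t\in\Sigma$. Put $f_s(x)=f(sx)$ and $e_s(x)=e(sx)$. Then $\EE(f-f_s)^2=2\ell$. As $\Sigma$ is conjugation invariant, $\Delta$ commutes with left translations, and so $\Delta f_s-\ell f_s=e_s$. Define
\[
w_s=f+f_s,\qquad\sigma_s=\frac{f-f_s}{w_s},\qquad z_s=\sigma_sf_s,\qquad z=\frac1D\sum_{s\in\Sigma}z_s,
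\]
and $\omega_s(x,y)=f(x)f_s(y)-f_s(x)f(y)$. Since $s^2=1$, we have $w_s(sx)=w_s(x)$ and $\sigma_s(sx)=-\sigma_s(x)$. We are going to estimate in three ways the quantity
\[
Q=\EE\,\frac{\omega_s(x,tx)^2}{w_s(x)w_s(tx)} .
\]

First, $\omega_s(x,sx)=(f-f_s)(x)\,w_s(x)$. Keeping only the terms with $t=s$, we get
\begin{equation}\label{eq:Q1}
Q\ge\frac{2\ell}{D}.
\end{equation}

Second, a direct computation gives $\sigma_s(x)-\sigma_s(y)=2\omega_s(x,y)/(w_s(x)w_s(y))$. The substitution $x\mapsto tx$ changes the sign of $\omega_s(x,tx)$, so
\[
Q=\tfrac12\EE\,\omega_s(x,tx)\big(\sigma_s(x)-\sigma_s(tx)\big)=\EE\,\omega_s(x,tx)\sigma_s(x).
\]
The average of $\omega_s(x,tx)$ over $t$ is the value at $x$ of $fA_\Sigma f_s-f_sA_\Sigma f=f_se-fe_s$. The substitution $x\mapsto sx$ shows that $\EE\,\sigma_sfe_s=-\EE\,\sigma_sf_se$. Hence
\begin{equation}\label{eq:Q2}
Q=2\langle z,e\rangle\le2\|z\|\,\|e\| .
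\end{equation}

Third, using again the substitution $x\mapsto tx$,
\[
\|z\|^2=\EE\,z_s(x)\sigma_t(x)f(tx)=\tfrac12\EE\,\sigma_t(x)\big(z_s(x)f(tx)-z_s(tx)f(x)\big).
\]
We can write $z_s=f\,\theta(f_s/f)$ with $\theta(u)=u(1-u)/(1+u)$. For $u\geq0$ we have $\theta'(u)=2(1+u)^{-2}-1\in[-1,1]$, and therefore $|z_s(x)f(y)-z_s(y)f(x)|\le|\omega_s(x,y)|$. By the Cauchy--Schwarz inequality,
\[
\|z\|^4\le\frac Q4\,\EE\,\sigma_t(x)^2w_s(x)w_s(tx)\le\frac Q4\,\EE\,\sigma_t(x)^2w_s(x)^2,
\]
where the last step uses $2w_s(x)w_s(tx)\le w_s(x)^2+w_s(tx)^2$ and $\sigma_t(tx)^2=\sigma_t(x)^2$. Moreover,
\[
|\sigma_t|w_s\le2|\sigma_t|f+|f-f_s|\le2|f-f_t|+|f-f_s|,
\]
so the last average is at most $(3\sqrt{2\ell})^2=18\ell$. Thus
\begin{equation}\label{eq:Q3}
\|z\|^4\le\tfrac92\,\ell\,Q .
\end{equation}

From \eqref{eq:Q2} and \eqref{eq:Q3} we obtain $Q^4\le72\,\ell\,Q\|e\|^4$. Together with \eqref{eq:Q1}, this gives $\|e\|^4\ge\ell^2/(9D^3)$.
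\end{proof}

\section{Energy preservation}\label{sec:energy}

\subsection{Groups generated by involutions}

\begin{theorem}({\bf Polynomial depth})\label{th:involutions}
Let $G$ be generated by a conjugation invariant set $\Sigma$ of $D$ involutions. Let $\II$ be a partition on whose blocks $\lambda_r$ is constant, for instance the partition into singletons. Then, for every kernel, every $f\in L^2(G)$ and every $m\ge1$,
\[
E_m(f)\le3D\Big(1-\beta-\frac{\eta(\II)-\beta}{9D^{3/2}}\Big)^m\|f\|^2 .
\]
\end{theorem}
\begin{proof}
The gauge $\Psi=D\Phi_\Sigma+\|\cdot\|^2$ lies between $\|\cdot\|^2$ and $(D+1)\|\cdot\|^2$. Since $1-a^2\le2(1-a)$ for real $a$, we have $\Phi_\Sigma(f)\le2\langle\Delta f,f\rangle$. By \eqref{eq:gap},
\[
\Psi(f)\le3D\langle\Delta f,f\rangle+\|P_1f\|^2 .
\]
For $f\ge0$, Lemma \ref{lem:families} and Theorem \ref{th:uncertainty} give
\[
\partial\Psi(f)\ge\frac{D\langle\Delta f,f\rangle}{3D^{3/2}}+\|P_1f\|^2\ge\frac{\Psi(f)}{9D^{3/2}} .
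\]
Applying Lemma \ref{lem:step} at every layer after the first, we obtain
\[
E_m(f)\le(D+1)\Big(1-\frac{\eta(\II)}{9D^{3/2}}\Big)^{m-1}\|f\|^2\le3D\Big(1-\frac{\eta(\II)}{9D^{3/2}}\Big)^{m}\|f\|^2 .
\]
We conclude with Remark \ref{rem:beta}.
\end{proof}

\subsection{Arbitrary finite groups}

In this subsection $\II$ is the partition into singletons and $b=b(G)$. We will build a gauge along a series of normal subgroups.

\begin{definition}
Let $N\subset M$ be normal subgroups of $G$. The factor $M/N$ has \textbf{cost} at most $R$ if there is a gauge $\Phi$ on $G$, of size at most $R$, such that $\partial\Phi(f)\ge\|A_Nf-A_Mf\|^2$ for all $f\ge0$.
\end{definition}

\begin{lemma}\label{lem:costs}
The cost of $K=M/N$ is at most
\begin{itemize}
\item[a)] $2|K|$;
\item[b)] $2b$, if $K$ is abelian;
\item[c)] $2(|H|+b+[K:B])$, if $H$ is a Sylow subgroup of $K$ with normalizer $B$ in $K$, and $B/H$ is abelian;
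\item[d)] $3D^{5/2}$, if $K$ is generated by a set $\Sigma$ of $D$ involutions that is invariant under conjugation by $G/N$.
\end{itemize}
\end{lemma}
\begin{proof}
The quantity $\|A_Nf-A_Mf\|^2$ is the sum of $\|P_rf\|^2$ over the set $\mathcal X$ of irreducible characters of $G/N$ whose kernel does not contain $K$. Suppose that a weight $\mu$ on $K$ satisfies $\Gamma_\mu(\chi)\ge1$ for all $\chi\in\mathcal X$. Placing $\mu$ on coset representatives in $G$, Lemma \ref{lem:families} shows that the cost is at most $2|\mu|$.

By Clifford's theorem, the representations in $\mathcal X$ have no nonzero $K$-fixed vector. More generally, let $L\subset K$ be a subgroup for which the representation of $\chi\in\mathcal X$ has no nonzero fixed vector, so that $\sum_{y\in L}\chi(y)=0$. Then:
\begin{itemize}
\item[(i)] For $\mu=1_L$ we have $\Gamma_\mu(\chi)=\sum_{y\in L}|\chi(y)|/\chi(1)\ge1$.
\item[(ii)] If $\chi|_L$ contains a linear character $\xi$, then $\frac1{|L|}\sum_{y\in L}|\chi(y)|\ge\langle\chi|_L,\xi\rangle\ge1$. For $\mu=\frac b{|L|}1_L$ we get $\Gamma_\mu(\chi)\ge b/\chi(1)\ge1$.
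\end{itemize}
Taking $L=K$ proves a) and b).

For c), we split $\mathcal X$ into three sets and add the three corresponding weights. If there is no nonzero $H$-fixed vector, we use (i) with $L=H$, which has mass $|H|$. If there are nonzero $H$-fixed vectors but no $B$-fixed ones, they form a representation of the abelian group $B/H$. Then (ii) applies with $L=B$, which has mass $b$.

It remains to treat the $\chi\in\mathcal X$ with a nonzero $B$-fixed vector. By Clifford's theorem, $\chi|_K$ is a multiple of the sum $\Theta$ of a $G$-orbit of nontrivial irreducible characters of $K$. By Sylow's theorem, every $G$-conjugate of $B$ is conjugate to $B$ in $K$. Hence every member of the orbit has a nonzero $B$-fixed vector, and so occurs in $\operatorname{Ind}_B^K1$. The distinct sums $\Theta$ that arise thus satisfy $\sum_\Theta\Theta(1)\le[K:B]$.

Partition $K$ into the sets of generators of its cyclic subgroups. Since $\sum_{y\in K}\Theta(y)=0$ and $\Theta(1)>0$, one of these sets, say $X_\Theta$, satisfies $\re\sum_{y\in X_\Theta}\Theta(y)<0$. The values of $\Theta$ on $X_\Theta$ are the images of one algebraic integer under all the automorphisms of a cyclotomic field. They are not zero, so their product is a nonzero rational integer. By the inequality of arithmetic and geometric means, the average of $|\Theta|$ on $X_\Theta$ is at least $1$. Since $\chi/\chi(1)=\Theta/\Theta(1)$ on $K$, the weight
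\[
\mu=\sum_\Theta\frac{\Theta(1)}{|X_\Theta|}\,1_{X_\Theta}
\]
satisfies $\Gamma_\mu(\chi)\ge1$ on the third set. Its mass is at most $[K:B]$, which proves c).

For d), let $Y$ be the preimage of $\Sigma$ in $G$. The operator $A_Y$ commutes with the orthogonal projection $A_N$, and acts as $A_\Sigma$ on its range $L^2(G/N)$. If $f\ge0$ then $A_Nf\ge0$, and Theorem \ref{th:uncertainty} on $G/N$ gives
\[
V_Y(f)\ge V_Y(A_Nf)\ge\frac{\|A_Nf-A_Mf\|^2}{3D^{5/2}} .
\]
Hence we can use the gauge $3D^{5/2}\Phi_Y$.
\end{proof}

We need some known facts about finite groups. Every finite group $G$ has an abelian subgroup of index at most $b(G)^8$ \cite[Theorem 8]{CHMN}. By the Chermak--Delgado theorem \cite[Theorem 1.41]{IsaacsF}, a finite group with an abelian subgroup of index $i$ has a characteristic abelian subgroup of index at most $i^2$. Together they give the following.

\begin{theorem}[\cite{CHMN,IsaacsF}]\label{th:CHMN}
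Every finite group $G$ has an abelian normal subgroup of index at most $b(G)^{16}$. In particular, $|T|\le b(T)^{16}$ for every nonabelian finite simple group $T$.
\end{theorem}

A nonabelian finite simple group $T$ has even order. Let $D(T)$ be the smallest size of an orbit of $\Aut(T)$ on its involutions. Given $n_0\ge7$, the classification places $T$ in one of the four families below. We refer to \cite[Chapters 2 and 5]{KL} and \cite[Chapters 2 and 6]{Carter} for the standard facts listed with them.
\begin{itemize}
\item[(F1)] $T$ is alternating of degree $n\ge n_0$. Double transpositions give $D(T)\le n^4$.
\item[(F2)] $T$ is classical, with natural module $\FF_q^n$ and $n\ge n_0$. Here $|T|\ge q^{cn^2}$ and $|\operatorname{Out}(T)|\le q^{Cn}$. The matrix group contains an involution supported on a $6$-dimensional subspace, and there are at most $q^{12n}$ matrices of rank at most $6$. Hence $D(T)\le q^{Cn}$.
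\item[(F3)] $T$ is of Lie type, and the order of its Weyl group $W$ is bounded in terms of $n_0$. Let $H$ be a Sylow subgroup for the defining characteristic, and let $B$ be its normalizer. Then $B/H$ is abelian, and the Steinberg character is an irreducible constituent of $\operatorname{Ind}_B^T1$ of degree $|H|$. Let $q$ be the least order of a root subgroup. By the Bruhat decomposition, $[T:B]$ is a sum of $|W|$ terms, one equal to $|H|$ and the others at most $|H|/q$. Also, $|T|$ is at most a bounded power of $q$.
\item[(F4)] $|T|$ is bounded in terms of $n_0$.
\end{itemize}
We fix an absolute $n_0\ge20$ so large that $D(T)^{40}\le|T|$ in (F1) and (F2).

\begin{proposition}\label{prop:chief}
Every chief factor $K$ of $G$ has cost at most $Cb$.
\end{proposition}
\begin{proof}
If $K$ is abelian, this is Lemma \ref{lem:costs} b). Otherwise $K\cong T^u$ with $T$ nonabelian simple, and $b(T)^u=b(K)\le b$. Take a smallest $\Aut(T)$-orbit of involutions, and the union of its copies in the $u$ factors. This set is invariant under $\Aut(K)$ and generates $K$. By Lemma \ref{lem:costs} d), the cost is at most $3(uD(T))^{5/2}$.

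If $u\ge80$, Theorem \ref{th:CHMN} and $b(T)\ge2$ give
\[
(uD(T))^{5/2}\le u^{5/2}b(T)^{40}\le u^{5/2}2^{-u/2}\,b(T)^u\le Cb .
\]
Let now $u<80$. In (F1) and (F2) we have $D(T)^{5/2}\le|T|^{1/16}\le b(T)\le b$, and the same bound on the cost suffices. In (F3) we apply Lemma \ref{lem:costs} c) to the subgroups $H^u$ and $B^u$ of $K$, noting that $|H|^u\le b(T)^u\le b$ and $[T:B]^u\le|W|^{80}|H|^u\le Cb$. In (F4) the order of $K$ is bounded, and we use Lemma \ref{lem:costs} a).
\end{proof}

\begin{theorem}({\bf Energy preservation with sharp rate})\label{th:main}
There is an absolute constant $c>0$ such that, for every finite group $G$, every kernel, every $f\in L^2(G)$ and every $m\ge1$,
\[
E_m(f)\le4\alpha^m\|f\|^2,\qquad\alpha=1-\beta-c\,\frac{\eta-\beta}{b(G)} .
\]
In particular, $\|Sf\|=\|f\|$ whenever $\eta>0$.
\end{theorem}
\begin{proof}
Let $N_1$ be the abelian normal subgroup given by Theorem \ref{th:CHMN}, and choose normal subgroups
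\[
\{1\}=N_0\subset N_1\subset\dots\subset N_L=G
\]
such that $N_i/N_{i-1}$ is a chief factor for $i\ge2$. The first factor has cost at most $2b$. The product of the orders of the others is at most $b^{16}$, so there are at most $16\log_2b$ of them, and at most $32$ have order larger than $\sqrt b$. We use Proposition \ref{prop:chief} for these, and Lemma \ref{lem:costs} a) for the rest. The total cost is at most
\[
2b+32\,Cb+32\sqrt b\,\log_2b .
\]
Adding the corresponding gauges and the energy, we obtain a gauge $\Phi$ of size at most $C'b$, with $C'$ absolute, such that
\[
\partial\Phi(f)\ge\sum_{i=1}^L\|A_{N_{i-1}}f-A_{N_i}f\|^2+\|P_1f\|^2=\|f\|^2,\qquad f\ge0 .
\]
If $\eta>0$, Lemma \ref{lem:step} shows that $\Phi/\eta$ satisfies the hypothesis of Lemma \ref{lem:iterate}. Hence
\[
E_m(f)\le4\Big(1-\frac{\eta}{2C'b}\Big)^m\|f\|^2,
\]
which is also true if $\eta=0$. The estimate follows from Remark \ref{rem:beta}, and the last assertion from \eqref{eq:split}.
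\end{proof}

The approximate invariance of \cite[Theorem 4.8]{ABH} improves accordingly.

\begin{corollary}({\bf Approximate invariance})
Let $\tau$ be a left or right translation, and let $\alpha$ be as in Theorem \ref{th:main}. Then
\[
\sum_{p\in\Lambda_J^m}\|S[p]\tau f-S[p]f\|^2\le16\,\alpha^m\|f\|^2 .
\]
\end{corollary}
\begin{proof}
Since $|\gamma_0|\le1$, the sum is at most $2E_m(\tau f)+2E_m(f)$.
\end{proof}

\section{Relaxing the resolution condition}\label{sec:relax}

Spectral graph wavelets \cite{Hammond} are smooth functions of the Laplacian, and they usually have no attached indices. The uncertainty principle applies to them too, provided that some combination of the squared multipliers increases with the eigenvalue.

\begin{theorem}\label{th:relax}
Let $G$ be generated by a conjugation invariant set $\Sigma$ of $D$ involutions, and let $\gamma$ be a kernel with $\gamma_0(1)\ne0$. Suppose that there are $h_0,\dots,h_J\in[0,1]$ and $\nu>0$ such that $\rho_r=\sum_jh_j|\gamma_j(r)|^2$ satisfies
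\[
(\rho_r-\rho_{r'})(\lambda_r-\lambda_{r'})\ge\nu(\lambda_r-\lambda_{r'})^2\qquad\forall\ r,r' .
\]
Then, for all $f\in L^2(G)$ and $m\ge1$,
\[
E_m(f)\le4\Big(1-\frac1{2R}\Big)^m\|f\|^2,\qquad R=\frac{3D^5}{\nu^2}+\frac{4}{3|\gamma_0(1)|^2}.
\]
\end{theorem}
\begin{proof}
Let $f\ge0$ with $\|f\|=1$, and let $x=1-\|P_1f\|^2$. Choose a random pair $(r,j)$ with probability $\|P_rf\|^2|\gamma_j(r)|^2$. Then $\Var(\lambda_r)=V_\Sigma(f)$, and the hypothesis gives
\[
\Cov(\lambda_r,h_j)=\Cov(\lambda_r,\rho_r)\ge\nu V_\Sigma(f).
\]
We use the definition of $\Phi_\Sigma$, then the Cauchy--Schwarz inequality with $\Var(h_j)\le1/4$, and then Theorem \ref{th:uncertainty}:
\[
\Phi_\Sigma(f)-\sum_{j=0}^J\Phi_\Sigma(\psi_j*f)=\Var\big(\EE[\lambda_r\mid j]\big)\ge4\Cov(\lambda_r,h_j)^2\ge\frac{4\nu^2x^2}{9D^5}.
\]
Taking moduli and discarding $j=0$ can only increase the left hand side. Also, $\|f\|^2-E_1(f)\ge|\gamma_0(1)|^2(1-x)$. Hence the gauge $3D^5\nu^{-2}\Phi_\Sigma+\frac43|\gamma_0(1)|^{-2}\|\cdot\|^2$ decreases in one layer by at least $\frac43(x^2+1-x)\ge1$, and Lemma \ref{lem:iterate} applies.
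\end{proof}

\begin{example}\label{ex:two}
Let $\phi\equiv1$ and $J=2$, with $\gamma_1(r)=\sqrt{\lambda_r/2}$ and $\gamma_2(r)=\sqrt{1-\lambda_r/2}$ for $r\ne1$. The hypothesis holds with $h=(0,1,0)$ and $\nu=1/2$. This invariant network recovers half of the energy in $O(D^5)$ layers. The same bound holds if $|\gamma_2|^2$ is split among any number of wavelets.
\end{example}

\section{Examples and optimality}\label{sec:examples}

The lower bounds come from nonnegative functions that are close to a single isotypic component. Let $Y\subset G$ have density $\delta=|Y|/|G|\in(0,1/2]$. We say that $Y$ is \emph{pure} if $1_Y-\delta$ lies in the range of one projection $P_r$; necessarily $r\ne1$. For example, a point stabilizer of a doubly transitive action is pure, because the functions with zero mean on the points form an irreducible representation.

\begin{proposition}\label{prop:pure}
Let $Y$ be a pure set of density $\delta$, and let $g=1_Y-\delta$.
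\begin{itemize}
\item[a)] For every kernel with $\phi\equiv1$, we have $E_m(g)=(1-2\delta)^{2(m-1)}\|g\|^2$ for $m\ge1$.
\item[b)] Let $\delta\le1/4$ and $0\le\beta\le\eta\le1$. There is a kernel with these constants for which
\[
E_m(1_Y)\ge(1-\delta)\big(1-\beta-4\delta(\eta-\beta)\big)^m\|1_Y\|^2 .
\]
\end{itemize}
\end{proposition}
\begin{proof}
Observe that $|g|=(1-2\delta)g+2\delta(1-\delta)$. In a), the wavelets annihilate constants, so $U[p]g=(1-2\delta)^{m-1}\prod_i|\gamma_{j_i}(r)|\,|g|$. We sum the squared norms, using $\sum_{j\ge1}|\gamma_j(r)|^2=1$.

For b), let $\gamma_0(1)=\sqrt\eta$ and $\gamma_0=\sqrt\beta$ elsewhere. Let $\gamma_1\equiv\sqrt{1-\eta}$, and $\gamma_j=\sqrt{\eta-\beta}\,1_{\{j\}}$ for $2\le j\le k$. Every $U[p]1_Y$ is a nonnegative function of the form $a_pg+\text{constant}$. At each layer, $\sum_pa_p^2$ is multiplied by
\[
1-\eta+(\eta-\beta)(1-2\delta)^2\ge1-\beta-4\delta(\eta-\beta)\ge0 .
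\]
Finally, $\|U[p]1_Y\|^2\ge a_p^2\|g\|^2$ and $\|g\|^2=(1-\delta)\|1_Y\|^2$.
\end{proof}

\begin{remark}
Some hypothesis on the wavelets is necessary in our theorems. If $\phi\equiv1$, $J=1$ and $\gamma_1=1-\gamma_0$, the computation in a) applies to $Y=\{1\}$ on every group, and gives the rate $(1-2/|G|)^2$.
\end{remark}

The next bound is weaker, but it covers all invariant kernels, including those whose wavelets do not have zero mean. Let $m(G)$ be the least $m$ for which some invariant kernel satisfies $E_m(f)\le\frac12\|f\|^2$ for all $f\in L^2(G)$.

\begin{proposition}\label{prop:robust}
Suppose that $f\ge0$, $\|f\|=1$ and $\|f-P_rf\|\le\varepsilon$ for some $r\ne1$. Then $m(G)\ge1/(7\varepsilon)$. In particular, a pure set of density $\delta$ gives $m(G)\ge1/(7\sqrt\delta)$.
\end{proposition}
\begin{proof}
Take an invariant kernel, and put $c_j=|\gamma_j(r)|$ and $c_p=\prod_ic_{j_i}$. Then $\sum_{p\in\Lambda_J^m}c_p^2=1$ for all $m$. Since $f\ge0$,
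\[
\sum_{j=1}^J\|U[j]f-c_jf\|^2\le\sum_{j=1}^J\|\psi_j*f-\gamma_j(r)f\|^2=\sum_{r'\ne r}\sum_{j=1}^J|\gamma_j(r')-\gamma_j(r)|^2\|P_{r'}f\|^2\le4\varepsilon^2 .
\]
The map $g\mapsto(U[j]g)_j$ is nonexpansive and positively homogeneous. By induction and the triangle inequality, $\big(\sum_{p\in\Lambda_J^m}\|U[p]f-c_pf\|^2\big)^{1/2}\le2m\varepsilon$. Thus $\sqrt{E_m(f)}\ge1-2m\varepsilon$, which exceeds $1/\sqrt2$ if $m<1/(7\varepsilon)$. For a pure set, take $f=1_Y/\sqrt\delta$.
\end{proof}

\subsection{Affine groups}

The group $G=\Aff(\FF_q)$, $q\ge4$, has order $q(q-1)$ and $b(G)=q-1$. It is doubly transitive on $\FF_q$, so it has a pure set of density $1/q$. By Proposition \ref{prop:pure} b), for any $\beta<\eta$, Theorem \ref{th:main} becomes false with $c=4$. By part a), no kernel with $\phi\equiv1$ has a rate better than $1-4/q$, whatever the number of wavelets. Among such kernels the optimal depth is therefore of order $q$, that is $\sqrt{|G|}$, and the Peter--Weyl kernel attains this order.

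\subsection{Symmetric groups}

Let $G=S_n$, $n\ge3$, and let $\Sigma$ be the set of the $D=\binom n2$ transpositions. Let $\II$ consist of the level sets of $\lambda_r$. Since $D\lambda_r\in\{1,\dots,2D\}$ for $r\ne1$, the invariant kernel of Example \ref{ex:PW} has at most $n(n-1)$ wavelets. For this kernel, and also for the Peter--Weyl kernel, Theorem \ref{th:involutions} gives
\[
E_m(f)\le2n^2\Big(1-\frac1{4n^3}\Big)^m\|f\|^2 .
\]
Hence any $m\ge4n^3\log(2n^2/\varepsilon)$ layers recover all but a fraction $\varepsilon$ of the energy. The two wavelets of Example \ref{ex:two} recover half of it in $O(n^{10})$ layers. On the other hand, a point stabilizer shows that no kernel with $\phi\equiv1$ has a rate better than $1-4/n$. We do not know where the optimal depth for such kernels lies between $n$ and $n^3\log n$.

\subsection{Simple groups}

\begin{theorem}({\bf Optimal depth up to a power})\label{th:simple}
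For every nonabelian finite simple group $T$,
\[
c\,D(T)^{c}\le m(T)\le C\,D(T)^{3/2}\log D(T).
\]
\end{theorem}
\begin{proof}
An orbit of involutions generates $T$, so the upper bound follows from Theorem \ref{th:involutions} for the Peter--Weyl kernel. For the lower bound we use Proposition \ref{prop:robust} in each family. There is nothing to prove in (F4). In (F1) there is a pure set of density $1/n$, and $D(T)\le n^4$.

In (F2), since $D(T)\le q^{Cn}$, it suffices to find a pure set of density at most $q^{2-n/2}$. Linear groups are doubly transitive on projective points, which gives such a set. In the other cases, let $X$ be the set of singular points, let $w\ge n/2-1$ be the Witt index, and let $Z\subset X$ be the set of points of a maximal totally singular subspace. We use the following standard facts on polar spaces \cite[Chapter 2]{BVM}. The group $T$ has rank three on $X$, the collinearity graph is connected and not complete, and $\delta:=|Z|/|X|\le q^{1-w}$. A point of $Z$ is collinear with all the other points of $Z$, and a point outside $Z$ is collinear with exactly the points of a hyperplane of $Z$.

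The last fact and the regularity of the graph show that $1_Z-\delta$ is an eigenvector of the adjacency matrix. There are at least three eigenspaces, and the permutation representation has only three irreducible summands, so each eigenspace is irreducible. Hence, for $x_0\in X$, the set $\{y\in T:yx_0\in Z\}$ is pure, of density $\delta\le q^{2-n/2}$.

In (F3), take $f=1_B/\|1_B\|$ and let $\chi^r$ be the Steinberg character. Then
\[
\|P_rf\|^2=\frac{d_r\,\langle\chi^r|_B,1\rangle}{[T:B]}\ge\frac{|H|}{[T:B]}\ge1-\frac{|W|}{q}.
\]
Therefore $m(T)\ge c\sqrt q$, while $D(T)\le|T|\le q^C$.
\end{proof}

\end{document}
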